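\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand\reals{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\cE{\mathcal{E}}

\title{On the Exact Edge of Stability of Deep Sparse Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How far can a deep network be pruned before its input-output Jacobian explodes or vanishes with depth? Existing guarantees require polylogarithmically many weights per neuron and a fixed depth. We show that the transition occurs at a bounded number $d$ of weights per neuron, and we locate it. A randomly pruned Gaussian ReLU network with the usual variance scaling is stable if and only if $d\ge e^{2-\gamma_E}=4.148\ldots$, whereas magnitude pruning is stable for every $d>2$. We also find the sharp correction to the growth rate due to the finite width $n$. As $d$ increases, its order passes from $(\log n)^{-2}$ through a continuum of powers of $n$ to $1/n$. In the intermediate phase, the log-normal law of gradients is replaced by the stochastic exponential of a stable process. These results hold for the actual network, up to stretched exponential depth. They follow from a general theorem on products of sparse random matrices, which also proves the 1990 formula of Cook and Derrida for the Lyapunov exponent of such products when the entries are symmetrically distributed.
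\end{abstract}

\maketitle

\section{Introduction}

Gradients in a deep network are propagated by a product of many matrices, the input-output Jacobian. Unless the initialization is tuned, the norm of this product is exponentially large or small in the depth. For dense networks the correct tuning is the Edge of Chaos \cite{poole,pennington}, which for the ReLU activation prescribes weights of variance $2/n$ at width $n$. The dense case is now well understood. The growth rate of the spectral norm is known when the width and then the depth tend to infinity \cite{berlyand}. Lyapunov exponents at fixed width are known for leaky ReLU networks \cite{kogler}. Hanin and Nica \cite{haninnica} showed that gradient norms become log-normal at depths proportional to the width.

Much less is known after pruning. Dadoun, Hayou, Salam, Seddik and Youssef \cite{dadoun} proved that if $d\gg\log^9n$ weights per neuron are kept and the variance is restored to $2/n$, then the Jacobian norm has the same limit as in the dense network. Their theorem concerns a fixed depth and treats the gates as independent of the weights. They observed numerically that stability is lost at very high sparsity, and placed this \emph{edge of stability} at a density $1/n$ up to logarithmic factors. Its location was left open, as was the joint limit of depth and width.

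A closely related question is older. In 1990, Cook and Derrida \cite{cook} predicted the Lyapunov exponent of a product of large random matrices with a bounded number of nonzero entries per row, by analogy with directed polymers on a tree. The problem on the tree was solved in \cite{des}. In the matrix problem the number of factors tends to infinity before the dimension, so paths meet and cancel indefinitely. We know of no proof of the prediction for signed entries.

We settle both questions for symmetrically distributed weights. For networks, the answer depends on the pruning method.
\begin{itemize}
\item \emph{Random pruning} has three thresholds: $2$, $e^{2-\gamma_E}$ and $6$, where $\gamma_E$ is Euler's constant. For $d<2$ the network disconnects. For $2<d<e^{2-\gamma_E}$ variance matching gives an exponentially vanishing Jacobian, and we identify the scaling that repairs it. For $e^{2-\gamma_E}<d<6$ variance matching is correct, but gradient norms are preserved only up to depth $n^{\alpha-1}$, for an explicit $\alpha\in(1,2)$. For $d>6$ they are preserved up to depth of order $n$, as in a dense network.
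\item \emph{Magnitude-based pruning} has only the threshold $d=2$. Above it, the network is always in the last of these phases.
\end{itemize}

The logarithms of the coordinates of a propagated vector form a travelling front, and our phases correspond to those predicted for noisy fronts. The $(\log n)^{-2}$ correction is that of Brunet and Derrida \cite{brunet}, proved for branching random walks with selection in \cite{berard} and for the noisy KPP equation in \cite{mueller}. The power laws are those of the semi-pushed fronts of \cite{birzu}, which were studied rigorously for a branching system without interaction in \cite{tourniaire}. For the boundary between the two, see \cite{derrida}. Our system interacts through cancellations and is not monotone, so the couplings used for selection models are not available.

We consider a Multi-Layer Perceptron (MLP) of width $n$ without biases,
\begin{equation}\label{eq:mlp}
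Y_l=W_l\,\phi(Y_{l-1}),\qquad l\ge1,\qquad \phi(z)=\max(z,0).
\end{equation}
The vector $Y_0\in\reals^n$ is fixed, has no zero coordinate, and has at least $n/4$ positive ones. (A Gaussian input layer produces such a vector with probability $1-e^{-cn}$.) The entries of $W_1,W_2,\dots$ are i.i.d. Each is zero with probability $1-d/n$, and is otherwise a copy of a symmetric random variable $\omega$ without atoms. The Jacobian at depth $L$ is
\[
J_L=\frac{\partial Y_L}{\partial Y_0}=W_LD_{L-1}\cdots W_1D_0,\qquad D_l=\mathrm{Diag}(\mathbf 1_{Y_l>0}).
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_p$ for the $\ell^p$ (quasi-)norm. The constants $c,C>0$ do not depend on $n$ or $L$ and may change from line to line. The width is always assumed large enough.

\begin{definition}[Stability in depth]\label{def:stable}
The Jacobian is stable if $L^{-1}\log\|J_L\|\to0$ in probability whenever $n\to\infty$, $L/\log n\to\infty$ and $\log L=n^{o(1)}$.
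\end{definition}

This is the sub-exponential dependence on depth required in \cite{dadoun}, formulated for the joint limit. Some restriction on $L$ is needed at both ends. At small depth the norm of a sparse product is governed by a few atypical neurons. At depth much larger than $2^n$, some layer has all its gates closed.

\section{Jacobian with Sparse Weights at Initialization}

When $d$ is bounded, the norm of even one layer diverges with $n$ (compare \cite{bbk}). The comparison with dense Gaussian matrices used in \cite{dadoun}, which rests on \cite{bvh}, therefore cannot hold. We will see that this obstruction costs only a polynomial factor in $n$, and does not affect the dependence on depth.

We first show that no approximation is needed to decouple the gates from the weights. The sign-flipping argument is due to Hanin and Nica \cite{haninnica}. We repeat it because many pre-activations of a sparse network are exactly zero.

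\begin{lemma}[Exact decoupling]\label{lem:gates}
Let $A_l=D_l'W_l'$, where the $W_l'$ are copies of $W_1$, the $D'_l$ are diagonal with i.i.d.\ Bernoulli$(1/2)$ entries, and all are independent. The network can be coupled with these matrices so that, almost surely,
\[
D_LJ_L=S_LA_L\cdots A_1D_0\qquad\text{for all }L\ge0,
\]
where the $S_L$ are diagonal matrices of signs.
\end{lemma}

\begin{proof}
Let $E_l$ be independent diagonal matrices of uniform signs, independent of the $W'_l$. Put $S_0=I$ and, recursively,
\[
W_l=E_lW_l'S_{l-1},\qquad z_l=W_l'S_{l-1}\phi(Y_{l-1}),\qquad S_l=\mathrm{Diag}(\operatorname{sign}z_l),\qquad D_l'=\tfrac12(I+E_lS_l),
\]
with $\operatorname{sign}0=1$. By symmetry, the $W_l$ are independent and have the right law. Also, $D'_l$ is a fair Bernoulli matrix independent of $W_l'$ and of the past.

If the identity holds at depth $l-1$, then $J_l=E_lW_l'A_{l-1}\cdots A_1D_0$. Since $Y_l=E_lz_l$, the matrices $D_lE_l$ and $S_lD_l'$ agree at every $i$ with $z_l(i)\neq0$. If $z_l(i)=0$, then almost surely neuron $i$ has no incoming edge from an active neuron, because $\omega$ has no atoms. In that case row $i$ of $J_l$ vanishes, and the identity holds in this row too.
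\end{proof}

By induction on the layer, the vanishing pre-activations also vanish in a neighborhood of $Y_0$. Hence $J_L$ is almost surely a genuine derivative.

\section{Growth of Sparse Jacobian Products}

Throughout this section, $A,A_1,A_2,\dots$ are i.i.d.\ $n\times n$ matrices with i.i.d.\ rows, and $P_L=A_L\cdots A_1$. A row is generated by drawing an integer $N\geq 0$, choosing $N$ distinct columns uniformly, and filling them with independent copies of $\omega$. We make two assumptions.
\begin{itemize}
\item The variable $\omega$ is symmetric, has no atoms, and has finite moments of all positive orders.
\item The mean $b=\E N>1$ is fixed. The law of $N$ may depend on $n$, but it converges and each of its moments stays bounded. Constants defined in terms of $N$ refer to the limit law.
\end{itemize}
Set
\[
m(p)=b\,\E|\omega|^p,\qquad \Lambda(p)=\log m(p),\qquad \lambda=\min_{0<p\le2}\frac{\Lambda(p)}p .
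\]
The minimizer $p_*$ exists because $b>1$. It is unique because $p\Lambda'(p)-\Lambda(p)$ is strictly increasing. We define the finite-width correction $\delta_n$ according to the following cases.
\begin{enumerate}
\item[(A)] \emph{Frozen:} $2\Lambda'(2)>\Lambda(2)$. Then $p_*<2$, and $\delta_n=\dfrac{\pi^2p_*\Lambda''(p_*)}{2\log^2n}$.
\item[(B)] \emph{Critical:} $2\Lambda'(2)=\Lambda(2)$. Then $p_*=2$, and $\delta_n=\dfrac{\pi^2\Lambda''(2)}{4\log^2n}$.
\item[(C)] \emph{Delocalized:} $2\Lambda'(2)<\Lambda(2)$. Then $p_*=2$, and $\delta_n=\Gamma(\alpha)/(2L_n)$, where:
\begin{enumerate}
\item[(C1)] if $m(4)>m(2)^2$, then $\alpha\in(1,2)$ solves $m(2\alpha)=m(2)^\alpha$, and $L_n=c_1n^{\alpha-1}$;
\item[(C2)] if $m(4)=m(2)^2$, then $\alpha=2$ and $L_n=c_2\,n/\log n$;
\item[(C3)] if $m(4)<m(2)^2$, then $\alpha=2$ and $L_n=2n/\beta$, with
\[
\beta=\frac{3\,\E N(N-1)}{b^2\,(1-m(4)/m(2)^2)}-1 .
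\]
\end{enumerate}
\end{enumerate}
The constants $c_1,c_2\in(0,\infty)$ are given in \eqref{eq:constants}. Jensen's inequality gives $\beta\ge2$.

\begin{theorem}[Growth rate and finite-width correction]\label{thm:main}
For every $\eps\in(0,1)$ there are $c,C>0$ with the following property. Let $D$ be a diagonal projection of rank at least $n/4$. With probability at least $1-n^{-9}$, simultaneously for all $L\le\exp(n^c)$,
\begin{equation}\label{eq:main}
n^{-C}e^{(\lambda-(1+\eps)\delta_n)L}\le\|P_LD\|\le n^{C}e^{(\lambda-(1-\eps)\delta_n)L}.
\end{equation}
\end{theorem}

In case (C) we also find the fluctuations at depth $L_n$. Let $Z$ be the centered $\alpha$-stable process without negative jumps, normalized by $\E e^{-sZ_\tau}=e^{\tau s^\alpha}$. Let $\cE$ be its stochastic exponential, defined by $d\cE_\tau=\cE_{\tau-}\,dZ_\tau$ and $\cE_0=1$. Then $\log\cE$ is a L\'evy process without negative jumps. For $\alpha=2$, we have $\log\cE_\tau\sim\mathcal N(-\tau,2\tau)$. We set $\cE_\infty=0$.

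\begin{theorem}[Limit law at the critical depth]\label{thm:law}
Assume (C). Let $v\in\reals^n$ be unit vectors with $\|v\|_\infty\to0$, and let $L/L_n\to\tau\in[0,\infty]$. Then $e^{-2\lambda L}\|P_Lv\|^2$ converges in law to $\cE_\tau$.
\end{theorem}

In case (C3), both theorems also hold when the law of $\omega$ depends on $n$. For this we require that $\E\omega^2$ is fixed, and that $\omega$ converges in law and in all moments to a limit satisfying (C3). The limit may have atoms.

Replacing $\omega$ by $e^{-\lambda}\omega$, \emph{we assume for the rest of the section that $\lambda=0$}. We write $v_t=P_tv$. Theorem~\ref{thm:main} will follow from two statements, which we prove for every $\eps\in(0,1)$.
\begin{enumerate}
\item[(U)] There are $\theta,C>0$ such that $\E\|P_L\|^\theta\le n^Ce^{-\theta(1-\eps)\delta_nL}$ for all $L\ge0$.
\item[(L)] There are $c,C>0$ such that the following holds whenever $v$ has at least $n/4$ coordinates of modulus at least $1$. With probability at least $1-n^{-10}$, for all $t\le\exp(n^c)$, at least $n^c$ coordinates of $v_t$ have modulus at least $n^{-C}e^{-(1+\eps)\delta_nt}$.
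\end{enumerate}
Given $v_t$, the coordinates of $v_{t+1}$ are i.i.d. We use this to construct functionals of $v_t$ that are almost preserved by one layer. In cases (A) and (B) the functional is a sum over the coordinates, and in case (C) it is built from a product.

\subsection{One-layer estimates}
Fix $v\in\reals^n$. A coordinate of $Av$ has the form $\sum_{j\le N}a_j$, where $a_j=\omega_jv(I_j)$ and the $I_j$ are distinct uniform indices. Let $\E_\pm$ denote the average over the signs of the $a_j$. For $F\ge0$ put
\[
\mu_F(v)=\E\sum_{j\le N}F(a_j)=\frac bn\sum_{i=1}^n\E F(\omega v(i)).
\]
The law of two distinct uniform indices is at most twice the product law. Hence, for $F,G\ge0$ and $k\ge0$,
\begin{equation}\label{eq:pair}
\E\Big[N^k\sum_{i\ne j}F(a_i)G(a_j)\Big]\le C_k\,\mu_F(v)\mu_G(v).
\end{equation}

\begin{lemma}[Effect of cancellations]\label{lem:layer}
Let $\psi$ be even, continuous and nondecreasing on $\reals_+$, with $\psi(0)=0$. Write $\mu=\mu_\psi(v)$.
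\begin{enumerate}
\item[(i)] If $t\mapsto\psi(\sqrt t)$ is concave, then $\E\psi((Av)(1))\le\mu$.
\item[(ii)] Suppose that $\psi(x)/x^2$ is nonincreasing on $(0,\infty)$, and that $x^2-x^q\le\psi(x)\le x^2$ on $[0,1]$ for some $q\in(2,3]$. Then $\E\psi((Av)(1))\ge\mu(1-C\mu^c)$, where $c,C$ depend on $\psi$ only through $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), Jensen's inequality and subadditivity give
\[
\E_\pm\psi\Big(\sum a_j\Big)\le\psi\Big(\big(\textstyle\sum a_j^2\big)^{1/2}\Big)\le\displaystyle\sum\psi(a_j).
\]

For (ii), put $x=\mu^{1/5}$. We may assume $0<x<1/4$. Let $\Omega$ be the event that all the $|a_j|$ except the largest are at most $x^2/N$. We distinguish two cases on $\Omega$.

If the largest is at most $x$, then $|\sum a_j|\le2x$, so $\E_\pm\psi(\sum a_j)\ge(1-(2x)^{q-2})\sum a_j^2$. If the largest, say $|a_1|$, exceeds $x$, then $|\sum a_j|\ge(1-x)|a_1|$. Hence $\psi(\sum a_j)\ge(1-x)^2\psi(a_1)$, while $\sum_{j>1}\psi(a_j)\le x^4\le Cx^2\psi(a_1)$. In both cases
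\[
\E_\pm\psi\Big(\sum a_j\Big)\ge(1-Cx^{q-2})\sum\psi(a_j).
\]
Outside $\Omega$, for every $j$ there is $i\ne j$ with $\psi(a_i)\ge cx^4/N^2$. By \eqref{eq:pair}, $\E[\mathbf 1_{\Omega^c}\sum\psi(a_j)]\le Cx^{-4}\mu^2=Cx\mu$.
\end{proof}

Part (i) does not use $b>1$. With $\psi=|x|^p$ it gives
\begin{equation}\label{eq:pmoment}
\E\|v_t\|_p^p\le m(p)^t\|v\|_p^p,\qquad \E\|P_t\|^p\le n\,m(p)^t\qquad(0<p\le2).
\end{equation}
We will also use Chernoff's bound. If $X$ is a sum of independent variables with values in $[0,B]$, then
\begin{equation}\label{eq:chernoff}
\P\big(X<(1-x)\E X\big)\le\exp\big(-x^2\,\E X/(2B)\big).
\end{equation}

\subsection{The frozen and critical cases}
Assume (A) or (B), and write $p=p_*$. Then $\Lambda(p)=\Lambda'(p)=0$. The formula $\E F(S)=b\,\E[|\omega|^pF(\log|\omega|)]$ therefore defines a centered random variable $S$, whose variance is $\sigma^2=\Lambda''(p)>0$.

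Our test function modifies the sine profile of \cite{brunet,bbs}. We make it quadratic near zero, where random signs conserve it exactly, and constant near infinity, so that it concentrates.

Fix $\eta\in[0,1)$ and let $k>0$ be small. Define a continuous function $h$ as follows. It equals $2-p$ on $(-\infty,0]$. It then solves
\[
h'=-(1-\eta)h^2-k^2
\]
until it reaches $-p$, at a point $\ell$. It equals $-p$ on $[\ell,\infty)$. Set
\[
g(z)=\exp\int_0^zh,\qquad \psi(x)=|x|^pg(\log|x|),\qquad\psi(0)=0.
\]
Then $\psi(x)=x^2$ for $|x|\le1$, and $\psi$ is constant for $|x|\ge e^\ell$. The derivative of $\log\psi(\sqrt t)$ with respect to $\log t$ is $(p+h)/2$, which is nonincreasing and lies in $[0,1]$. Hence both parts of Lemma~\ref{lem:layer} apply, with $q=3$.

Changing variables from $z$ to $h$ shows that, as $k\to0$,
\begin{equation}\label{eq:ell}
\ell=\int_{-p}^{2-p}\frac{dh}{(1-\eta)h^2+k^2}\sim\frac{\varpi}{k\sqrt{1-\eta}},\qquad \int_0^\ell|h(z)|\,dz=O(\log(1/k)).
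\end{equation}
Here $\varpi=\pi$ in case (A) and $\varpi=\pi/2$ in case (B). In both cases $\delta_n=\varpi^2p\sigma^2/(2\log^2n)$.

\begin{lemma}[Approximate eigenfunction]\label{lem:profile}
Fix $a>0$ and put $\gamma=a\sigma^2k^2/(2p)$. The following hold for small $k$.
\begin{enumerate}
\item[(i)] If $\eta>0$ and $a>1$, then $b\,\E\psi(e^\gamma\omega x)\ge(1+ck^2)\psi(x)$ for all $x$.
\item[(ii)] If $\eta=0$ and $a<1$, then $b\,\E\psi(e^\gamma\omega x)\le\psi(x)+Ce^{2\sqrt\ell}$ for $|x|\le e^{\ell-\sqrt\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R(s)=\E(S-s)_+$ for $s\ge0$, and $R(s)=\E(s-S)_+$ for $s<0$. This kernel is positive near $0$ and has integral $\sigma^2/2$. Moreover $\int R(s)(e^{2s}+e^{-ps})\,ds<\infty$, because $\E e^{2S}<\infty$ and $\E e^{-pS}=b$.

Put $z=\log|x|$ and $z'=z+\gamma$. Since $S$ is centered, Taylor's formula gives
\[
Q:=\frac{b\,\E\psi(e^\gamma\omega x)}{\psi(x)}=e^{p\gamma}\frac{\E g(z'+S)}{g(z)}
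=e^{(p+h(z))\gamma+O(\gamma^2)}\Big(1+\int\frac{g''(z'+s)}{g(z')}R(s)\,ds\Big).
\]
We have $g''=(\eta h^2-k^2)g$ on $(0,\ell)$, and $g''=h^2g$ outside. We also have $g(z'+s)/g(z')\le e^{2s}+e^{-ps}$ and $|h'|\le h^2+k^2$.

(i) Take any sequence $k\to0$ and points $z=z_k$ along which $h(z)$ converges. It suffices to prove $\liminf(Q-1)/k^2>0$. We use the inequality $g''\ge(\eta h^2-k^2)g$, which holds everywhere.

If the limit of $h(z)$ is nonzero, the term $\eta h^2$ contributes at least a positive constant, and the other terms are $O(k^2)$. If the limit is zero, the bound on $|h'|$ shows that $h(z'+s)\to0$ locally uniformly in $s$. Hence $g(z'+s)/g(z')\to1$, and dominated convergence gives
\[
Q\ge1+p\gamma-\tfrac12\sigma^2k^2-o(k^2)=1+\big(\tfrac12(a-1)\sigma^2-o(1)\big)k^2 .
\]

(ii) For $z\le\sqrt\ell$, use $\psi(y)\le y^2$. Now let $\sqrt\ell\le z\le\ell-\sqrt\ell$. The inequality $h'\le-h^2$ on $(0,\ell)$ gives $|h(z)|\le1/\min(z,\ell-z)\to0$. By \eqref{eq:ell}, $\sup g/g(z')\le k^{-C}$. Since $R$ has exponential tails, the region $z'+s\notin(0,\ell)$ contributes $o(k^2)$ to the integral. Elsewhere $g''=-k^2g$. Therefore $Q=1+(\frac12(a-1)\sigma^2+o(1))k^2\le1$.
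\end{proof}

In the next two proofs $\eps$ is small. We obtain (L) and (U) with $C\eps$ in place of $\eps$, which is enough.

\begin{proof}[Proof of (L) in cases (A) and (B)]
Take $\eta=\eps$ and $a=1+\eps$, and choose $k$ so that $p\ell=(1-3\eps)\log n$. By \eqref{eq:ell}, $\gamma\le(1+C\eps)\delta_n$ and $\max\psi=n^{1-3\eps+o(1)}$. Put $H=n^{1-\eps}$. We claim that
\[
\sum_i\psi(v(i))\ge H\quad\Longrightarrow\quad\P\Big(\sum_i\psi(e^\gamma(Av)(i))<H\Big)\le\exp(-n^{\eps}).
\]
Since $\psi$ is continuous and monotone, we may scale $v$ down until the first sum equals $H$. Lemma~\ref{lem:profile}(i) and the bound $\psi(yx)\le(1+y^2)\psi(x)$ then give
\[
(1+ck^2)n^{-\eps}\le\mu_\psi(e^\gamma v)\le Cn^{-\eps}.
\]
By Lemma~\ref{lem:layer}(ii), the second sum has mean at least $(1+ck^2)(1-n^{-c})H$. As $k$ is of order $1/\log n$, the claim follows from \eqref{eq:chernoff}.

The initial vector in (L) satisfies $\sum\psi(v(i))\ge n/4\ge H$. By a union bound, $\sum_i\psi(e^{\gamma t}v_t(i))\ge H$ for all $t\le\exp(n^{\eps/2})$, with the required probability. The coordinates of $e^{\gamma t}v_t$ of modulus less than $n^{-1/2}$ contribute at most $1$ to this sum. So there are at least $(H-1)/\max\psi\ge n^\eps$ others.
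\end{proof}

\begin{proof}[Proof of (U) in cases (A) and (B)]
Take $\eta=0$ and $a=1-\eps$, and choose $k$ so that $p\ell=(1+\eps)\log n$. Then $\gamma\ge(1-C\eps)\delta_n$. Put $T=\lceil2\ell/(\eps\gamma)\rceil=O(\log^3n)$.

Let $\|v\|_\infty\le1$, and let $T'$ be the first time that $e^{\gamma t}\|v_t\|_\infty>e^{\ell-\sqrt\ell}$. Consider the process $\sum_i\psi(e^{\gamma t}v_t(i))$. By Lemmas~\ref{lem:layer}(i) and~\ref{lem:profile}(ii), its expectation at time $T\wedge T'$ is at most
\[
n+CTne^{2\sqrt\ell}=n^{1+o(1)}.
\]
Its value at time $T'$ is at least $\psi(e^{\ell-\sqrt\ell})=n^{1+\eps-o(1)}$. Hence $\P(T'\le T)\le n^{-\eps/2}$.

By \eqref{eq:pmoment}, $\E\|v_T\|_\infty^p\le n$. H\"older's inequality now gives, for $\theta<p$,
\[
\E\|v_T\|_\infty^\theta\le e^{\theta(\ell-\gamma T)}+n^{\theta/p}\,n^{-(1-\theta/p)\eps/2}.
\]
Since $\gamma T=O(\log n)$, we can fix $\theta>0$ so small that the first term is the larger. The right side is then at most $e^{\theta(2\ell-\gamma T)}\le e^{-\theta(1-\eps)\gamma T}$.

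By homogeneity, this estimate can be iterated over blocks of length $T$. By \eqref{eq:pmoment}, an incomplete last block costs a factor $n^C$. We conclude with $\|P_L\|\le n\max_j\|P_Le_j\|_\infty$.
\end{proof}

\subsection{The delocalized case}
Assume (C). Now $m(2)=1$, so $\|v_t\|^2$ is a martingale. As $\Lambda'(2)<0$, we can fix $q\in(2,3]$ with $m(q)<1$. Choose $t_0=O(\log n)$ such that $m(q)^{t_0}\le1/n$.

\begin{lemma}[Spreading]\label{lem:spread}
For every unit vector $v$, we have $\E\|v_{t_0}\|^q\le C$ and $\E\|v_{t_0}\|_q^q\le Cn^{1-q/2}$.
\end{lemma}

\begin{proof}
Taylor's formula gives $\E_\pm|x\pm y|^q\le|x|^q+|y|^q+C|xy|^{q/2}$. Adding the $a_j$ one at a time, we get
\begin{equation}\label{eq:qsum}
\E_\pm\Big|\sum a_j\Big|^q\le\sum|a_j|^q+CN\sum_{i\ne j}|a_ia_j|^{q/2}.
\end{equation}
With \eqref{eq:pair} and Jensen's inequality, this yields $\E\|Aw\|_q^q\le m(q)\|w\|_q^q+Cn^{1-q/2}\|w\|^q$ for every $w$. Let $B=\max_{t\le t_0}\E\|v_t\|^q$. Then
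\[
\E\|v_t\|_q^q\le m(q)^t+CBn^{1-q/2}\qquad(t\le t_0).
\]
The von Bahr--Esseen inequality \cite{vonbahr} states that $\E|\sum\xi_i|^u\le2\sum\E|\xi_i|^u$ for martingale differences and $u\in[1,2]$. Apply it with $u=q/2$, revealing one row at a time. We obtain, for $t\le t_0$,
\[
\E\big|\|v_t\|^2-1\big|^{q/2}\le C\sum_{s\le t}\E\|v_s\|_q^q\le C+CBt_0n^{1-q/2}.
\]
Thus $B\le C+o(B)$, and both claims follow.
\end{proof}

We need two distributional fixed points. The first describes a typical coordinate. Let $\mathcal T$ send the law of $U$ to that of $\sum_{j\le N}\omega_jU_j$, where the $U_j$ are independent copies of $U$. Consider symmetric laws with variance $1$ and finite $q$-th moment, with the distance
\[
\sup_{\xi\ne0}|\hat\nu(\xi)-\hat\nu'(\xi)|/|\xi|^q .
\]
Telescoping the product of characteristic functions shows that $\mathcal T$ contracts this distance by the factor $m(q)$. By \eqref{eq:qsum}, the $q$-th moments stay bounded under iteration. Hence $\mathcal T$ has a unique fixed point in this class, which we denote by $U$. This argument is classical; see for instance \cite{bassetti}.

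We say that a sequence of unit vectors $v\in\reals^n$ is \emph{in equilibrium} if the empirical law of the coordinates of $y=\sqrt n\,v$ converges weakly to the law of $U$. Since the second moments agree, $y^2$ is then uniformly integrable under the empirical laws. In particular $\|v\|_\infty\to0$.

The second fixed point describes the mass that one coordinate would eventually produce if paths never met. It is the solution $M\ge0$ of
\[
M\overset{d}=\sum_{j\le\mathrm{Poisson}(b)}\omega_j^2M_j,\qquad \E M=1 .
\]
We use the following known facts \cite{biggins,guivarch,liu}.
\begin{itemize}
\item The solution exists, and $\E M^u<\infty$ for every $u>1$ with $m(2u)<1$.
\item If $m(2\alpha)=1$ for some $\alpha>1$, then $\P(M>x)\sim c_Mx^{-\alpha}$ with $c_M\in(0,\infty)$. This uses that $\log|\omega|$ is nonlattice.
\end{itemize}
In case (C3), squaring the equation gives $\E M^2=1/(1-m(4))$. Put
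\[
f(t)=1-\E e^{-tM},\qquad r(t)=t-f(t).
\]
The equation for $M$ then reads
\begin{equation}\label{eq:wave}
1-f(t)=\exp\big(-b\,\E f(t\omega^2)\big).
\end{equation}

Both $f$ and $r'(t)=\E[M(1-e^{-tM})]$ are concave, increasing, bounded by $1$ and zero at the origin. It follows that $r(t)\le tr'(t)\le2r(t)$. Thus $r(t)/t$ increases and $r(t)/t^2$ decreases. From $r(t)=\int_0^\infty t(1-e^{-tx})\P(M>x)\,dx$ we find, as $t\to0$,
\[
r(t)\sim c_M\frac{\Gamma(2-\alpha)}{\alpha-1}t^\alpha,\qquad r(t)\sim c_Mt^2\log\frac1t,\qquad r(t)\sim\frac{\E M^2}2t^2
\]
in cases (C1), (C2) and (C3) respectively. Define
\begin{equation}\label{eq:constants}
K=\E\Big[\E_\pm\Big|\sum_{j\le N}\omega_jU_j\Big|^{2\alpha}-\sum_{j\le N}|\omega_jU_j|^{2\alpha}\Big],\qquad
c_1=\frac{\alpha-1}{Kc_M\Gamma(2-\alpha)},\qquad c_2=\frac1{Kc_M}.
\end{equation}
The constant $K$ is finite by \eqref{eq:qsum}, which holds for all exponents in $(2,4]$. It is positive by Jensen's inequality, since $\P(N\ge2)>0$. When $\alpha=2$ it equals $3\E N(N-1)/b^2$. In all three cases, therefore,
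\begin{equation}\label{eq:Ln}
\frac1{L_n}\sim Knr(1/n)-\frac1{2n},\qquad c\le L_n\,nr(1/n)\le C.
\end{equation}

We pause on the extension of (C3) in which $\omega$ depends on $n$. There we define $U$ from the limit laws and $M$ from the law at width $n$. Fix $u\in(2,3]$ such that $m(2u)$ stays below $1$. The inequality
\[
\Big(\sum_{j\le k}x_j\Big)^u\le\sum x_j^u+Ck^2\sum_{i\ne j}x_i^{u-1}x_j\qquad(x_j\geq0)
\]
gives $\E M^u\le m(2u)\E M^u+C$. So $\E M^u$ is bounded, and the estimates on $f$ and $r$ are uniform in $n$. The proofs below then apply without change.

Fix $\theta\in(0,1)$. With $M_i$ independent copies of $M$, define
\[
V(v)=\E\Big(\sum_iv(i)^2M_i\Big)^\theta,\qquad \kappa(\theta)=\frac{\theta\,\Gamma(\alpha-\theta)}{\Gamma(1-\theta)} .
\]
By the inequalities of Jensen and Paley--Zygmund, $c\|v\|^{2\theta}\le V(v)\le\|v\|^{2\theta}$. By the law of large numbers, $V(v)\to1$ along unit vectors with $\|v\|_\infty\to0$. The functional $V$ is a mixture of the multiplicative martingales of branching random walks \cite{neveu}. It would be exactly conserved on a tree, so its drift isolates the effect of the finite width.

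\begin{lemma}[Drift of $V$]\label{lem:drift}
The quantity $L_n(\E V(Av)-V(v))$ is bounded uniformly over all unit vectors. It tends to $-\kappa(\theta)$ along every sequence in equilibrium.
\end{lemma}

\begin{proof}
We use the representation
\begin{equation}\label{eq:power}
x^\theta=\frac\theta{\Gamma(1-\theta)}\int_0^\infty(1-e^{-sx})\frac{ds}{s^{1+\theta}} .
\end{equation}
For $s>0$ put $u=\E\sum_jf(sa_j^2)$ and $u'=\E f(s(\sum_ja_j)^2)$. By \eqref{eq:wave}, $\prod_i(1-f(sv(i)^2))=e^{-nu}$. The same product for $Av$ has expectation $(1-u')^n$. Hence
\begin{equation}\label{eq:driftformula}
\E V(Av)-V(v)=-\frac\theta{\Gamma(1-\theta)}\int_0^\infty\big((1-u')^n-e^{-nu}\big)\frac{ds}{s^{1+\theta}} .
\end{equation}

\emph{Uniform bound.} For $|y|\le|x|$ we claim that
\[
\big|\E_\pm f((x\pm y)^2)-f(x^2)-f(y^2)\big|\le Cf(y^2)\,r'(x^2).
\]
This is trivial if $|y|\ge1$. If $|y|<1$, we may replace $f$ by $r$ on the left, because the linear terms cancel. The second derivative of $x\mapsto r(x^2)$ lies in $[0,6r'(x^2)]$, since $r'$ is concave. Taylor's formula bounds the left side by $Cy^2r'(x^2)$, which proves the claim.

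Now add the $a_j$ one at a time. For the partial sums, use the concavity of $f$ and $r'$ as in Lemma~\ref{lem:layer}(i). This gives
\begin{equation}\label{eq:collision}
\Big|\E_\pm f\Big(s\big(\textstyle\sum a_j\big)^2\Big)-\displaystyle\sum f(sa_j^2)\Big|\le C\sum_{i\ne j}f(sa_i^2)\,r'(sa_j^2).
\end{equation}
We have $r'(t)\le Cr'(f(t))$. So \eqref{eq:pair} and Jensen's inequality give $|u-u'|\le Cur'(u)\le Cr(u)$.

We also have $cu\le u'\le u\le b$. For the first inequality, note that by symmetry $|\sum a_j|\ge|a_1|$ with conditional probability at least $1/2$ when $N\ge1$. Since $u^2\le Cr(u)$, we obtain
\[
\big|(1-u')^n-e^{-nu}\big|\le Cn\,r(u)e^{-cnu}\le Cn\,r(1/n)\big(nu+(nu)^2\big)e^{-cnu}\le\frac{C\min(s,1)}{L_n}.
\]
The last step uses $nu\le s$. This bound is integrable in \eqref{eq:driftformula}, which proves the first assertion.

\emph{Limit.} Let $v$ be in equilibrium, fix $s$, and put $y_j=\sqrt n\,v(I_j)$. Uniform integrability gives $nu\to s$. Moreover
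\[
\frac{u-u'}{r(1/n)}=\E\Bigg[\frac{\E_\pm r\big(s(\sum\omega_jy_j)^2/n\big)-\sum r(s\omega_j^2y_j^2/n)}{r(1/n)}\Bigg].
\]
Here $r(x/n)/r(1/n)\to x^\alpha$ locally uniformly. We have $r'(x/n)\le2(1+x)nr(1/n)$, so \eqref{eq:collision} bounds the integrand by
\[
C_s\sum_{i\ne j}\omega_i^2y_i^2(1+\omega_j^2y_j^2).
\]
This is uniformly integrable, so the ratio tends to $Ks^\alpha$. Consequently
\[
(1-u')^n-e^{-nu}=e^{-s}\Big(Ks^\alpha nr(1/n)-\frac{s^2}{2n}\Big)+o(1/L_n)=\frac{s^\alpha e^{-s}+o(1)}{L_n}.
\]
For the last equality we used \eqref{eq:Ln}, and the fact that $1/n=o(1/L_n)$ when $\alpha<2$. Dominated convergence in \eqref{eq:driftformula} finishes the proof.
\end{proof}

\begin{lemma}[Fractional moments]\label{lem:mellin}
There is $t_1=O(\log n)$ such that, uniformly over unit vectors $v$ and all $t\ge t_1$,
\[
\E\|v_t\|^{2\theta}=(1+o(1))\,V(v)\exp\big(-(\kappa(\theta)+o(1))\,t/L_n\big).
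\]
\end{lemma}

\begin{proof}
Define
\[
\Delta(w)=\big|L_n(\E V(Aw)-V(w))+\kappa(\theta)V(w)\big|+\big|V(w)-\|w\|^{2\theta}\big| .
\]
This function is homogeneous of degree $2\theta$. It is bounded on the unit sphere and tends to zero along sequences in equilibrium. We first show that
\begin{equation}\label{eq:mixing}
\lim_{k\to\infty}\limsup_{n\to\infty}\sup_{\|v\|=1}\E\Delta(v_{t_0+k})=0 .
\end{equation}

Fix $x>0$. Consider the event that $\|v_{t_0}\|<x$ or $\|v_{t_0}\|_q^q>n^{1-q/2}/x$. By Lemma~\ref{lem:spread} and H\"older's inequality, it contributes at most $C(x^{2\theta}+x^{1-\theta})$ to \eqref{eq:mixing}, for every $k$.

Outside this event, put $w=v_{t_0}/\|v_{t_0}\|$. The empirical law of $\sqrt n\,w$ has second moment $1$ and $q$-th moment at most $x^{-q-1}$. Take any sequence of such vectors $w$ whose empirical laws converge, say to $\nu$. Apply the law of large numbers at each of $k$ layers. The empirical law of $\sqrt n\,P_kw$ converges in probability to $\mathcal T^k\nu$, and $\|P_kw\|\to1$. By contraction, $\mathcal T^k\nu$ is within distance $C_xm(q)^k$ of the law of $U$. Letting $k\to\infty$ and then $x\to0$ proves \eqref{eq:mixing}.

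Let $t_1=t_0+k_n$, with $k_n\to\infty$ slowly enough that $\sup_{\|v\|=1}\E\Delta(v_{t_1})\to0$. Put $e_t=\E V(v_t)$. Lemma~\ref{lem:drift} gives $e_{t+1}/e_t=1+O(1/L_n)$ for all $t$. Since $t_1=o(L_n)$, the Markov property gives, for $t\ge t_1$,
\[
\E\Delta(v_t)\le o(1)\,\E\|v_{t-t_1}\|^{2\theta}=o(e_t).
\]
Thus $e_{t+1}/e_t=1-(\kappa(\theta)+o(1))/L_n$ and $\E\|v_t\|^{2\theta}=(1+o(1))e_t$, uniformly in $t\ge t_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We have $\E\cE_\tau^\theta=e^{-\tau\kappa(\theta)}$ for $\theta\in(0,1)$. For $\alpha=2$ this is immediate. For $\alpha<2$, let $\Pi$ be the L\'evy measure of $Z$. Then
\[
\tau^{-1}\log\E\cE_\tau^\theta=\int\big((1+x)^\theta-1-\theta x\big)\,\Pi(dx),
\]
and it suffices to insert \eqref{eq:power} and $\int(e^{-sx}-1+sx)\,\Pi(dx)=s^\alpha$.

Let $0<\tau<\infty$. The variables $\|v_L\|^2$ have mean $1$. By Lemma~\ref{lem:mellin}, every limit point $X$ satisfies $\E X^\theta=\E\cE_\tau^\theta$ for all $\theta\in(0,1)$. Letting $\theta\to0$ shows that $X>0$ almost surely. The Laplace transform of $\log X$ on an interval determines its law. The cases $\tau=0$ and $\tau=\infty$ follow because $\E\|v_t\|$ is nonincreasing in $t$ and $\E\|v_t\|^2=1$.
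\end{proof}

\begin{proof}[Proof of (U) in case (C)]
As $\theta\to0$, we have $\kappa(\theta)/\theta\to\Gamma(\alpha)=2\delta_nL_n$. Apply Lemma~\ref{lem:mellin} to the basis vectors with $\theta$ small, and use $\|P_L\|^{2\theta}\le\sum_j\|P_Le_j\|^{2\theta}$. For $L<t_1$, use \eqref{eq:pmoment} with $p=2$.
\end{proof}

\begin{proof}[Proof of (L) in case (C)]
Put $\rho=\frac13(\frac12-\frac1q)$. Call a time $t$ \emph{good} if $0<\|v_t\|_\infty\le n^{-\rho}\|v_t\|$. We show that good times are frequent and that little mass is lost between them. We then apply Theorem~\ref{thm:law} repeatedly.

\emph{Step 1: good times are frequent.} By Lemma~\ref{lem:spread}, uniformly over unit vectors $w$,
\begin{equation}\label{eq:return}
\P(\|P_{t_0}w\|_\infty>n^{-2\rho})\to0,\qquad \P(\|P_{t_0}w\|^2\ge1/2)\ge c .
\end{equation}
The second bound is the Paley--Zygmund inequality. Fix any $c_0>0$, and consider an interval of $n^{c_0}$ consecutive times. By the Markov property, the probability that $v_t\ne0$ throughout the interval and none of its times is good is at most $\exp(-n^{c_0/2})$.

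\emph{Step 2: mass persists.} Let $\psi(x)=\max_{0\le y\le|x|}(y^2-y^q)$. This function is at most $\min(x^2,1)$, and Lemma~\ref{lem:layer}(ii) applies to it. For $0\le y\le|x|$ we have $b\,\E\psi(\omega x)\ge y^2-m(q)y^q$. Hence $b\,\E\psi(\omega x)\ge\psi(x)$.

Suppose that $\sum\psi(w(i))\ge H$, where $H\in[n^\rho/2,n^\rho]$. Scale $w$ down until equality holds, and apply Lemma~\ref{lem:layer}(ii) and \eqref{eq:chernoff}. For a small $c_0>0$, we find that $\sum\psi((Aw)(i))\ge(1-n^{-2c_0})H$ except with probability $\exp(-n^{2c_0})$. By iteration, except with probability $\exp(-n^{c_0})$,
\begin{equation}\label{eq:persist}
\sum_i\psi(w(i))\ge n^\rho\quad\Longrightarrow\quad\sum_i\psi((P_tw)(i))\ge n^\rho/2\quad\text{for all }t\le n^{c_0}.
\end{equation}

The hypothesis of \eqref{eq:persist} holds for the initial vector in (L). It also holds for $w=\sqrt{2n^\rho}\,v_s/\|v_s\|$ whenever $s$ is good. Combine this with Step 1 and a union bound. For a small $c>0$, we obtain an event $\Omega$ of probability at least $1-\exp(-n^c)$ on which the following hold up to time $\exp(n^c)$.
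\begin{itemize}
\item The first good time is at most $n^{c_0}$. Up to and including that time, $\|v_t\|\ge1$ and at least $n^c$ coordinates have modulus at least $n^{-1/2}$.
\item Let $s$ be good. Then the next good time is at most $s+n^{c_0}$. Up to and including that time, $\|v_t\|^2\ge\|v_s\|^2/4$ and at least $n^c$ coordinates have modulus at least $\|v_s\|/n$.
\end{itemize}
It therefore suffices to prove that $\|v_s\|\ge n^{-C}e^{-(1+C\eps)\delta_ns}$ at all good times $s\le\exp(n^c)$.

\emph{Step 3: cycles.} Fix a small $\tau>0$ and a large $B$, and let $T=\lfloor\tau L_n\rfloor$. From the first good time onward, we divide time into cycles. For a cycle that starts at a good time $s$, put $X_t=\|v_{s+t}\|^2/\|v_s\|^2$.

The cycle \emph{succeeds} if $\min_{t\le T}X_t\ge1/2$ and $s+T$ is good. It then ends at time $s+T$, with score
\[
\min(\log X_T,B)+(1+\eps)\Gamma(\alpha)\tau .
\]
Otherwise it ends at the first good time at or after the moment when the failure is detected, with score $-\log8$. On $\Omega$, a failed cycle multiplies $\|v\|^2$ by at least $1/8$, because $X_t\ge1/2$ at the last good time before its end.

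We claim that the conditional mean of the score is at least a positive constant. By Theorem~\ref{thm:law}, $X_T$ converges in law to $\cE_\tau$, uniformly over the starting vector. Let $F$ be the event $\{\min_{t\le T}X_t<1/2\}$. Doob's inequality gives
\[
\P(F)\le4\,\E(3/4-X_T)_+\longrightarrow4\,\E(3/4-\cE_\tau)_+ .
\]
The limit is $o(\tau)$ as $\tau\to0$, because $\log\cE$ has no negative jumps \cite[Corollary~8.9]{sato}. Optional stopping gives $\E[X_T\mathbf 1_F]\le\P(F)$. Finally, apply \eqref{eq:return} at time $s+T-t_0$. It shows that the probability that $X_T\ge1/2$ while $s+T$ is not good tends to zero.

Since $\log x\le x$, the mean score is asymptotically at least
\[
\E\min(\log\cE_\tau,B)+(1+\eps)\Gamma(\alpha)\tau-o(\tau),
\]
where the error does not depend on $B$. Now $\E\log\cE_\tau=-\tau\kappa'(0)=-\Gamma(\alpha)\tau$. The claim follows by choosing first $\tau$ and then $B$.

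The scores are bounded and have conditional means bounded below by a positive constant. Hence, for a small $c>0$, the exponential of $-c$ times their partial sum is a supermartingale. With probability at least $1-n^{-11}$, all the partial sums therefore exceed $-C\log n$.

At most $s/T$ cycles succeed before time $s$. Within the current cycle, a good time has $X_t\ge1/2$. So on $\Omega$, at every good time $s\le\exp(n^c)$,
\[
\log\|v_s\|^2\ge-C\log n-(1+\eps)\Gamma(\alpha)\tau s/T\ge-C\log n-2(1+2\eps)\delta_ns .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, apply (L) to $v=D(1,\dots,1)^\top$. For the upper bound, apply (U) with $\eps/2$ and use Markov's inequality:
\[
\sum_{L\ge0}\P\big(\|P_L\|>n^{C'}e^{-(1-\eps)\delta_nL}\big)\le n^{C-\theta C'}\sum_{L\ge0}e^{-\theta\eps\delta_nL/2}.
\]
Since $\delta_n\ge c/n$, this is at most $n^{-10}$ when $C'$ is large.
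\end{proof}

\section{Jacobian in Pruned Networks}

We return to the network \eqref{eq:mlp}. We prune i.i.d.\ Gaussian weights so that $d$ weights per neuron remain on average, and rescale them so that each entry of $W_l$ has variance $2/n$. This is the variance matching of \cite{dadoun}. It means that $\E\omega^2=2/d$.

The matrices of Lemma~\ref{lem:gates} have the form studied in the previous section. The row size $N$ is a $\mathrm{Binomial}(n,d/n)$ variable multiplied by an independent Bernoulli$(1/2)$ variable. Hence
\[
b=d/2,\qquad \E N(N-1)/b^2\to2,\qquad m(2)=1 .
\]
Gaussian tail bounds give $\|W_l\|\le n^2$ for all $l\le e^n$, with probability at least $1-e^{-n}$. On this event, Lemma~\ref{lem:gates} gives
\begin{equation}\label{eq:transfer}
\|P_LD_0\|\le\|J_L\|\le n^2\|P_{L-1}D_0\| .
\end{equation}

For a fixed direction $u$ with $\|D_0u\|_\infty/\|D_0u\|\to0$, define the gain
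\[
G_L=\frac{\|D_LJ_Lu\|^2}{\|D_0u\|^2}=\frac{\|P_LD_0u\|^2}{\|D_0u\|^2}.
\]
It measures how a perturbation of the activations is amplified. For $u=Y_0$ it is the forward gain $\|\phi(Y_L)\|^2/\|\phi(Y_0)\|^2$.

If $d<2$, the expected number of paths through $A_1,\dots,A_L$ is $n(d/2)^L$. Thus $J_L=0$ with probability tending to one when $L/\log n\to\infty$, and no rescaling can help.

\subsection{Random Pruning}
Here $\omega\sim\mathcal N(0,2/d)$, so that
\[
m(p)=\frac d{2\sqrt\pi}\Big(\frac4d\Big)^{p/2}\Gamma\Big(\frac{p+1}2\Big).
\]

\begin{theorem}[Edge of stability for random pruning]\label{thm:random}
Let $d_c=e^{2-\gamma_E}$. The Jacobian of the randomly pruned network is stable if and only if $d\ge d_c$.

Moreover, let $d>2$ and $\eps\in(0,1)$. With probability tending to one, $\|J_L\|$ satisfies the bounds \eqref{eq:main} for all $L\le\exp(n^c)$, with the following parameters.
\begin{enumerate}
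\item If $2<d<d_c$, then $\lambda=\min_{0<p<2}p^{-1}\log m(p)<0$ and $\delta_n=\pi^2p_*\Lambda''(p_*)/(2\log^2n)$. Multiplying the weights by $e^{-\lambda}$ restores stability, and no other positive constant does.
\item If $d=d_c$, then $\lambda=0$ and $\delta_n=\pi^2(\pi^2-8)/(32\log^2n)$.
\item If $d_c<d<6$, then $\lambda=0$ and $L_n=c_1n^{\alpha-1}$, where $\alpha\in(1,2)$ solves $m(2\alpha)=1$.
\item If $d=6$, then $\lambda=0$, $\alpha=2$ and $L_n=c_2\,n/\log n$.
\item If $d>6$, then $\lambda=0$, $\alpha=2$ and $L_n=2n(d-6)/(5d+6)$.
\end{enumerate}
In the last three cases $\delta_n=\Gamma(\alpha)/(2L_n)$, and $G_L\to\cE_\tau$ in law when $L/L_n\to\tau$.
\end{theorem}

\begin{proof}
The logarithmic derivative of $\Gamma$ at $3/2$ is $2-\gamma_E-2\log2$, and its derivative there is $\pi^2/2-4$. Therefore
\[
\Lambda(2)=0,\qquad \Lambda'(2)=\tfrac12\log(d_c/d),\qquad \Lambda''(2)=\frac{\pi^2-8}8,\qquad m(4)=\frac6d .
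\]
The five ranges of $d$ are thus the cases (A), (B), (C1), (C2) and (C3). Apply Theorems~\ref{thm:main} and~\ref{thm:law} together with \eqref{eq:transfer}. Multiplying the weights by $a>0$ leaves the gates unchanged and multiplies $J_L$ by $a^L$, which gives the statement on rescaling.

If $d\le2$, then $m(p)<1$ for $p$ slightly below $2$. Instability follows from \eqref{eq:pmoment} and \eqref{eq:transfer}.
\end{proof}

The experiments of \cite{dadoun} show a loss of stability at width $256$ and sparsity $99\%$. These values correspond to $d=2.56$, which lies in the frozen phase. Theorem~\ref{thm:random} shows that, as the width grows, the critical density is $d_c/n$ with no logarithmic factor.

\subsection{Magnitude-Based Pruning}
We now keep the weights whose modulus exceeds a deterministic threshold, chosen so that each is kept with probability $d/n$. The surviving weights have almost equal moduli, and this removes the intermediate phases.

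\begin{theorem}[Edge of stability for magnitude-based pruning]\label{thm:magnitude}
The Jacobian of the magnitude-pruned network is stable for every $d>2$ and unstable for every $d<2$.

Moreover, let $d>2$, $\eps\in(0,1)$ and $\beta=(5d+2)/(d-2)$. With probability tending to one, $\|J_L\|$ satisfies \eqref{eq:main} for all $L\le\exp(n^c)$, with $\lambda=0$ and $\delta_n=\beta/(4n)$. If $L/n\to\tau\in(0,\infty)$, then $\log G_L\to\mathcal N(-\beta\tau/2,\beta\tau)$ in law.
\end{theorem}

\begin{proof}
Let $\xi$ be a standard Gaussian, and define $t_n$ by $\P(|\xi|>t_n)=d/n$. Then $t_n\to\infty$, and
\[
\P\big(|\xi|>t_n+x\,\big|\,|\xi|>t_n\big)\le e^{-t_nx}.
\]
After rescaling, $\omega$ therefore converges in law and in all moments to $\pm\sqrt{2/d}$. So $m(4)\to2/d$, and for $d>2$ we are in the extension of case (C3), with $\beta=6/(1-2/d)-1$. We conclude by Theorems~\ref{thm:main} and~\ref{thm:law} and \eqref{eq:transfer}. The case $d<2$ was treated above.
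\end{proof}

For both pruning methods, $\beta\to5$ as $d\to\infty$. This is the constant found for dense ReLU networks in \cite{haninnica}.

\section{Products with Fixed Fan-In at Infinite Depth}

In the model of Cook and Derrida \cite{cook}, every row has the same number of nonzero entries. The product then never vanishes, and the depth can be sent to infinity first. The limit $\lambda_n=\lim_{L\to\infty}L^{-1}\log\|P_L\|$ exists almost surely by the Furstenberg--Kesten theorem.

\begin{theorem}[The Cook--Derrida formula and its correction]\label{thm:cd}
Suppose that $N=b\ge2$ is constant. Suppose that $\omega$ is symmetric, with a bounded density and finite moments of all orders. Then
\[
\lambda_n=\min_{0<p\le2}\frac1p\log\big(b\,\E|\omega|^p\big)-(1+o(1))\,\delta_n .
\]
\end{theorem}

\begin{proof}
Normalize so that $\lambda=0$. The upper bound follows from (U), which holds for all $L$. For the lower bound, start from $v=(1,\dots,1)^\top$ and follow $\Xi_t=\log\min_i|v_t(i)|$ over blocks of $n^3+n$ layers.

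Call $j$ a parent of $i$ in a given layer if the entry $(i,j)$ is nonzero. Let
\[
\zeta_t=\max_i\log_+\Big(\max_{j\text{ parent of }i}|v_{t-1}(j)|\big/|v_t(i)|\Big).
\]
Since the density of $\omega$ is bounded, $\P(\zeta_t>x\mid\text{past})\le Cne^{-x}$. We always have $\Xi_t\ge\Xi_{t-1}-\zeta_t$.

Consider a block, and rescale so that it starts with $\Xi_0=0$. By (L), except with probability $n^{-10}$, there is a set $I$ of at least $n^c$ indices on which
\[
|v_{n^3}(i)|\ge n^{-C}e^{-(1+\eps)\delta_nn^3}.
\]
We claim that every index at time $n^3+n$ has an ancestor in $I$, except with probability $O(n^{-10})$.

Take a set of $s\le n/200$ indices, and reveal two parents of each in turn. Each parent repeats an earlier one with conditional probability at most $3s/n$. So the set has fewer than $3s/2$ parents with probability at most $4^s(3s/n)^{s/2}$. The sum of these bounds over $s$ tends to zero. Hence, from any nonempty set, the number of ancestors reaches $\lfloor n/200\rfloor$ within $O(\log n)$ layers with probability at least $1/2$. It then stays at least this large for $n$ layers, except with probability $e^{-cn}$.

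It follows that a given index has at least $\lfloor n/200\rfloor$ ancestors $n$ layers back, except with probability $e^{-\sqrt n}$. Given its size, this set is uniform and independent of $I$. It therefore misses $I$ with probability at most $e^{-c|I|}$. A union bound proves the claim.

Following a line of ancestors back to $I$, we get, except with probability $O(n^{-10})$,
\[
\Xi_{n^3+n}\ge-(1+\eps)\delta_nn^3-C\log n-\sum_{t=n^3+1}^{n^3+n}\zeta_t .
\]
On the exceptional event we use $\Xi_{n^3+n}\ge-\sum_{t\le n^3+n}\zeta_t$. This sum has $L^2$ norm $O(n^3\log n)$.

The increment of $\Xi$ over each block is thus bounded below by a variable with conditional mean at least $-(1+\eps)\delta_nn^3-O(n\log n)$. Its second moment is bounded uniformly over the blocks. Since $\delta_n\ge c/n$, the law of large numbers for martingales gives $\lambda_n\ge-(1+2\eps)\delta_n$.
\end{proof}

\section{Conclusion and Limitations}

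The stability in depth of a pruned ReLU network is decided at a bounded number of weights per neuron. Variance matching is the correct scaling exactly when $p^{-1}\log(b\,\E|\omega|^p)$ is minimized over $(0,2]$ at $p=2$. Otherwise a lower moment has to be matched. Even when variance matching is correct, the ratio of depth to width is the right parameter only if $m(4)<m(2)^2$.

Our estimates determine the spectral norm only up to a polynomial factor in the width, and we have not treated magnitude-based pruning at exactly $d=2$. The proofs require independent layers and symmetric weights. They do not cover gradient-based pruning, nor the phase of the Cook--Derrida diagram that is dominated by a nonzero mean. For activations that are not piecewise linear, the derivative depends on the size of the forward signal, and a version of the theory with several types of neurons would be needed.

\begin{thebibliography}{99}

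\bibitem{bassetti} F.~Bassetti, L.~Ladelli and D.~Matthes, \emph{Central limit theorem for a class of one-dimensional kinetic equations}, Probab. Theory Related Fields 150 (2011).

\bibitem{bbk} F.~Benaych-Georges, C.~Bordenave and A.~Knowles, \emph{Largest eigenvalues of sparse inhomogeneous Erd\H{o}s--R\'enyi graphs}, Ann. Probab. 47 (2019).

\bibitem{berard} J.~B\'erard and J.-B.~Gou\'er\'e, \emph{Brunet--Derrida behavior of branching-selection particle systems on the line}, Comm. Math. Phys. 298 (2010).

\bibitem{bbs} J.~Berestycki, N.~Berestycki and J.~Schweinsberg, \emph{The genealogy of branching Brownian motion with absorption}, Ann. Probab. 41 (2013).

\bibitem{berlyand} L.~Berlyand, R.~Sarapin, Y.~Shmalo, V.~Slavin and S.~Sodin, \emph{Randomly initialized autoencoders: fixed points and edge-of-chaos}, arXiv:2608.14638.

\bibitem{biggins} J.~D.~Biggins, \emph{Martingale convergence in the branching random walk}, J. Appl. Probab. 14 (1977).

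\bibitem{birzu} G.~Birzu, O.~Hallatschek and K.~S.~Korolev, \emph{Fluctuations uncover a distinct class of traveling waves}, Proc. Natl. Acad. Sci. USA 115 (2018).

\bibitem{bvh} T.~Brailovskaya and R.~van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. 34 (2024).

\bibitem{brunet} \'E.~Brunet and B.~Derrida, \emph{Shift in the velocity of a front due to a cutoff}, Phys. Rev. E 56 (1997).

\bibitem{cook} J.~Cook and B.~Derrida, \emph{Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights}, J. Stat. Phys. 61 (1990).

\bibitem{dadoun} B.~Dadoun, S.~Hayou, H.~Salam, M.~E.~A.~Seddik and P.~Youssef, \emph{On the stability of the Jacobian matrix in deep neural networks}, arXiv:2506.08764.

\bibitem{derrida} B.~Derrida, \emph{Cross-overs of Bramson's shift at the transition between pulled and pushed fronts}, J. Stat. Phys. 190 (2023).

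\bibitem{des} B.~Derrida, M.~R.~Evans and E.~R.~Speer, \emph{Mean field theory of directed polymers with random complex weights}, Comm. Math. Phys. 156 (1993).

\bibitem{guivarch} Y.~Guivarc'h, \emph{Sur une extension de la notion de loi semi-stable}, Ann. Inst. H. Poincar\'e Probab. Statist. 26 (1990).

\bibitem{haninnica} B.~Hanin and M.~Nica, \emph{Products of many large random matrices and gradients in deep neural networks}, Comm. Math. Phys. 376 (2020).

\bibitem{kogler} C.~Kogler, T.~Schwarz and S.~Kittle, \emph{Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks}, arXiv:2602.10949.

\bibitem{liu} Q.~Liu, \emph{On generalized multiplicative cascades}, Stochastic Process. Appl. 86 (2000).

\bibitem{mueller} C.~Mueller, L.~Mytnik and J.~Quastel, \emph{Effect of noise on front propagation in reaction-diffusion equations of KPP type}, Invent. Math. 184 (2011).

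\bibitem{neveu} J.~Neveu, \emph{Multiplicative martingales for spatial branching processes}, Seminar on Stochastic Processes 1987, Birkh\"auser, 1988.

\bibitem{pennington} J.~Pennington, S.~Schoenholz and S.~Ganguli, \emph{Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice}, NeurIPS 2017.

\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli, \emph{Exponential expressivity in deep neural networks through transient chaos}, NeurIPS 2016.

\bibitem{sato} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{tourniaire} J.~Tourniaire, \emph{A branching particle system as a model of semipushed fronts}, Ann. Probab. 52 (2024).

\bibitem{vonbahr} B.~von Bahr and C.-G.~Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist. 36 (1965).

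\end{thebibliography}

\end{document}
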